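# The mosaic structure of geographically weighted quantile regression and the variation missed by slope penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GWQlasso of Wang, Xu and Yan declares a coefficient spatially constant when its fitted local slopes vanish. We ask how much of the variation of a fitted map lies in those slopes. A local-linear geographically weighted quantile regression map is affine on the tiles of a random mosaic and jumps between them. We determine this mosaic on an interior rectangle, for independent and identically distributed observations with bounded covariates, under standard smoothness conditions. The kernel is Epanechnikov, $nh^2/\log n\to\infty$, and $nh^6$ has a finite limit. A tile magnified by $\sqrt n$ converges to an explicit random polygon. The number of tiles is asymptotic to an explicit multiple of $n$, which is free of the bandwidth when $nh^6\to0$. We find the exact asymptotics of the expected variation carried by the slopes and by the jumps. For a constant coefficient the jumps carry at least 36.6% of it, and setting the slopes to zero leaves variation of the same order. Finally, GWQlasso penalties below an explicit level leave almost all fits in the rectangle exactly unchanged.

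**Keywords:** Geographically weighted quantile regression; Structure identification; Group lasso; Random tessellation; Total variation

## 1. Introduction

Geographically weighted regression (Brunsdon et al., 1996) explores spatial non-stationarity by fitting the model

$$Y_i=\sum_{j=1}^p\beta_j(S_i)X_{ij}+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

around each focal location, where $S_i\in\mathbb R^2$ is the site of observation $i$. With the check loss of Koenker and Bassett (1978), the method becomes geographically weighted quantile regression (GWQR; Chen et al., 2012). Its local-linear form returns a level and two slopes for each coefficient, and the levels are drawn as a map. For the asymptotic theory of such estimators see Hallin et al. (2009), Guerre and Sabbah (2012) and Lu et al. (2014).

Wang et al. (2018) use the slopes for structure identification. Their GWQlasso places separate group penalties on the levels and on the slopes, and calls a coefficient constant when its slopes are shrunk to zero. The slopes thus stand in for the variation of the map. How much of that variation do they account for?

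The check loss gives this question an exact meaning. Each fit solves a linear program in which the focal location enters only through the weights. One affine surface therefore remains optimal over a small tile, and another replaces it abruptly at the boundary. Inside a tile, the gradient of the map is the fitted slope. The remaining variation sits on the tile boundaries, and the slope penalty does not measure it. Bahadur representations cannot resolve this structure, because they replace the estimator by a continuous linear smoother.

Under conditions (C1)–(C4) below, we obtain the limiting shape of a tile, the number of tiles, and both parts of the expected variation. For a constant coefficient, the jump part is asymptotically at least $1/\sqrt3$ times the slope part. For spherical covariates, homoscedastic errors and $nh^6\to0$, the limiting ratio has order $\sqrt p$. The same analysis shows that small GWQlasso penalties leave most fits unchanged. As a result, the tuning conditions in the selection theorem of Wang et al. (2018) need to be rescaled.

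The closest earlier work concerns one fit or a one-parameter path. Knight (2008) found the limiting law of the observations interpolated by a single regression quantile. The part of our argument that concerns a single fit is a kernel-weighted version of his result. Portnoy (1991) bounded the number of breakpoints in the quantile level by $O_p(n\log n)$. Li and Zhu (2008) and Tu et al. (2019) computed paths in a penalty and in a case weight. Our proofs combine the basis formula of Koenker and Bassett (1978), also exploited by Portnoy (2012), with the local limit method of Stone (1965) and the Kac–Rice idea of counting crossings (Azaïs and Wschebor, 2009). We have not found earlier results on the planar mosaic or on the variation carried by its boundaries.

Section 2 defines the tiles, and Section 3 gives their shape and number. Section 4 contains the consequences for the GWQlasso, and Section 5 concludes. All proofs are in Appendix A.

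## 2. Geographically weighted quantile regression model

### 2.1. Model and notations

Let $(S_i,X_i,Y_i)$ be i.i.d. observations from (1), with $P(\epsilon_i<0\mid S_i,X_i)=\tau\in(0,1)$. We study the map on a closed rectangle $D$ of positive area. Write $\psi(r)=\tau-1\{r<0\}$, $\rho_\tau(r)=r\psi(r)$, $K(v)=(1-\|v\|^2)_+$ and $T=nh^2$.

Fix a nonempty set $\mathcal A\subset\{1,\dots,p\}$. Coefficients outside $\mathcal A$ are assumed constant and are fitted with zero slopes. The choice $\mathcal A=\{1,\dots,p\}$, called the *full fit*, is ordinary local-linear GWQR. Any other choice is the GWQlasso with an infinite slope penalty outside $\mathcal A$ and no other penalty. Put

$$z(v,x)=(x^T,\ v_1x_{\mathcal A}^T,\ v_2x_{\mathcal A}^T)^T\in\mathbb R^q,\qquad q=p+2|\mathcal A|\ge3.$$

### 2.2. Local-linear GWQR and its tiles

Choose a centre $t$, and let $v_i=(S_i-t)/h$ and $z_i=z(v_i,X_i)$. A vector $\theta=(a,hb_1,hb_2)$ represents the affine coefficient surface with level $a$ at $t$ and slopes $b_1,b_2$. The fit at the focal point $t+hy$ minimises

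$$L_y(\theta)=\sum_iK(v_i-y)\rho_\tau(Y_i-z_i^T\theta).$$

Changing the centre only reparametrises the surfaces.

A *basis* $B$ is a set of $q$ observations with linearly independent $z_k$. Let $\theta_B$ interpolate them. Almost surely it interpolates no other observation. The subdifferential of $L_y$ at $\theta_B$ is $\Pi(y)-G(y)$, where

$$G(y)=\sum_{i\notin B}K(v_i-y)z_i\psi(Y_i-z_i^T\theta_B),\qquad \Pi(y)=\sum_{k\in B}K(v_k-y)z_k\,[-\tau,1-\tau].\tag{2}$$

Thus $\theta_B$ is optimal exactly when $G(y)$ lies in the parallelepiped $\Pi(y)$. The *tile* $C_B$ is the set of focal points in $D$ at which this holds and all observations in $B$ have positive weight. Let $N_n$ be the number of distinct surfaces that are the unique fit at some point of $D$.

Lemma 1 provides an event $\Omega_n$, of probability $1-O(n^{-a})$ for every $a$, on which the fit is unique almost everywhere. Let $C(t)$ be the tile of the fit at $t$. The tiles are semialgebraic. On each of them the map $\hat\beta_j$ is affine, and its gradient is the fitted slope $\hat b_j$. Hence the total variation of $\hat\beta_j-\beta_j$ in $D$ is $V_j^{\rm slope}+V_j^{\rm jump}$, where

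$$V_j^{\rm slope}=\int_D\|\hat b_j-\nabla\beta_j\|\,dt,\qquad V_j^{\rm jump}=\int_{\text{tile boundaries in }D}|\text{jump of }\hat\beta_j|\;d(\text{length}).$$

Both are set to zero off $\Omega_n$. For a constant coefficient, their sum is the total variation of the map itself.

## 3. The GWQR mosaic

### 3.1. The limiting tile

We impose the following conditions for $s$ in an open set containing $D$.

**(C1)** $(S,X)$ has a continuous positive density $f(s,x)$ with respect to $ds\,\mu(dx)$. The probability measure $\mu$ has compact support, and $\int xx^Td\mu$ is positive definite.

**(C2)** The conditional error density $f_\epsilon(e\mid s,x)$ is bounded, jointly continuous, and positive at $e=0$.

**(C3)** $\beta$ is twice continuously differentiable.

**(C4)** $nh^2/\log n\to\infty$ and $\sqrt n\,h^3\to\kappa\in[0,\infty)$.

**Remark 1.** Discrete covariates and heteroscedastic errors are allowed. Condition (C4) covers the bandwidth $h\propto n^{-1/5}$ of Wang et al. (2018), and also the usual optimal order $h\propto n^{-1/6}$.

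Fix $t\in D$. Put $\nu(dv,dx)=f(t,x)f_\epsilon(0\mid t,x)\,dv\,\mu(dx)$, $k_0=K$, and $k_l(v)=2v_l1\{\|v\|<1\}$ for $l=1,2$. Let $H_l=\int k_lzz^Td\nu$ and $H=H_0$. Let $\xi_0,\xi_1,\xi_2\in\mathbb R^q$ be jointly Gaussian, with

$$E\xi_l=\frac\kappa2\int k_l\,z\,x^T\nabla^2\beta(t)[v,v]\,d\nu,\qquad \operatorname{Cov}(\xi_l,\xi_{l'})=\tau(1-\tau)\int k_lk_{l'}zz^Tf(t,x)\,dv\,d\mu .$$

Define the $q\times2$ matrix

$$\Gamma=(\xi_1-H_1H^{-1}\xi_0,\ \ \xi_2-H_2H^{-1}\xi_0).$$

Independently of these vectors, draw $(v_k,x_k)_{k\le q}$ from the law

$$\frac{(\det Z)^2\prod_kK(v_k)}{q!\,\det H}\,d\nu^{q},\qquad Z=(z_1,\dots,z_q).\tag{3}$$

This is a probability law by the Cauchy–Binet formula. Let $M$ have columns $K(v_k)z_k$, and let $\gamma_1^T,\dots,\gamma_q^T$ be the rows of $M^{-1}\Gamma$. With further independent uniform variables $U_k$ on $[0,1]$, define

$$\mathcal C_t=\{w\in\mathbb R^2:\ 0\le U_k+\gamma_k^Tw\le1,\ k=1,\dots,q\}.$$

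### 3.2. Theoretical properties

**Theorem 1 (Tile shape).** *Under (C1)–(C4), for every interior point $t$ of $D$,*

$$\big(\sqrt n\,(C(t)-t),\ n|C(t)|\big)\ \xrightarrow{d}\ (\mathcal C_t,|\mathcal C_t|).$$

*Here $|\cdot|$ is area, and sets converge in Hausdorff distance.*

The limit is a convex polygon, formed by intersecting $q$ random strips. The tiles have the scale $n^{-1/2}$ of the spacing between sites, although each fit uses of order $nh^2$ observations.

**Theorem 2 (Number of tiles).** *Under (C1)–(C4),*

$$\frac{N_n}n\to\int_D\mathcal I(t)\,dt\quad\text{in }L^1,\qquad \mathcal I(t)=E\sum_{k<l}|\det(\gamma_k,\gamma_l)|\in(0,\infty).$$

**Corollary 1.** *Consider the full fit with $\kappa=0$. Suppose that $X$ is independent of $S$ and that $f_\epsilon(0\mid t,x)$ does not depend on $x$. Then*

$$N_n/n\to c_X\,\tau(1-\tau)\,P(S\in D),$$

*where $c_X$ depends only on the law of $X$ and $0<c_X\le54\binom{3p}2$.*

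In this case the limiting number of tiles per observation in $D$ does not depend on the bandwidth, the coefficient surfaces, the density of sites or the error law. The cancellation of the bandwidth is a planar effect. A window contains of order $T$ observations, and a fit survives a displacement of order $h/\sqrt T=n^{-1/2}$.

## 4. Consequences for the GWQlasso method

### 4.1. Variation in the slopes and in the jumps

For vectors $z_1,\dots,z_{q-1}$, define their cross product $\zeta$ by $\zeta^Tu=\det(z_1,\dots,z_{q-1},u)$. Put

$$\mathcal J_j(t)=\frac1{(q-1)!\,\det H}\int|\zeta_j|\;E\|\Gamma^T\zeta\|\prod_{k<q}K(v_k)\,d\nu^{q-1}.\tag{4}$$

Let $\mathcal S_j(t)$ be the expected length of the pair of coordinates of $H^{-1}\xi_0$ that correspond to the slopes of coefficient $j$. Set $\mathcal S_j=0$ for $j\notin\mathcal A$.

**Theorem 3 (Decomposition of the variation).** *Under (C1)–(C4), for every $j$,*

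$$\sqrt n\,h^2\,EV_j^{\rm slope}\to\int_D\mathcal S_j(t)\,dt,\qquad \sqrt n\,h^2\,EV_j^{\rm jump}\to\int_D\mathcal J_j(t)\,dt .$$

To compare the two limits, let $\Sigma_r=\int xx^Tf(t,x)f_\epsilon(0\mid t,x)^r\,d\mu$ for $r=0,1$. Put $\sigma_j^2=\tau(1-\tau)(\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1})_{jj}$.

**Corollary 2.** *Assume (C1)–(C4).*

*(a) For the full fit, $\mathcal S_j=\sqrt3\,\sigma_j$ and $\mathcal J_j\ge\sigma_j$.*

*(b) If $j\notin\mathcal A$, then $\mathcal J_j\ge\sqrt2\,\sigma_j$.*

*(c) In the setting of Corollary 1, suppose that $X_1\equiv1$ and $(X_2,\dots,X_p)$ is spherically symmetric. Then for $j\ge2$,*

$$\sqrt{2(p-1)/\pi}\;\sigma_j\le\mathcal J_j\le\sqrt{18p}\;\sigma_j .$$

By (a), the jumps carry an asymptotic share of at least $1/(1+\sqrt3)\approx36.6\%$ of the expected variation. In (c) this share tends to one as $p$ grows. By (b), zero slopes do not produce a flat map. The expected variation that remains is asymptotically at least $\sqrt{2/3}\approx82\%$ of the slope variation of the full fit. In the GWQlasso, it is the final averaging of the levels that makes the estimate constant.

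### 4.2. Small penalties

Let $L^{(i)}$ be the loss $L_0$ of the full fit centred at $S_i$. Up to the normalising constant of the kernel, the GWQlasso minimises

$$h^{-2}\sum_{i=1}^nL^{(i)}(\theta_i)+\sum_{j=1}^p\big(\lambda_{1j}\|\mathbf a(j)\|+\lambda_{2j}\|\mathbf b(j)\|\big).\tag{5}$$

Here $\mathbf a(j)$ collects the $n$ levels of coefficient $j$, and $\mathbf b(j)$ collects its $2n$ slopes.

**Theorem 4 (Exact agreement with GWQR).** *Assume (C1)–(C4). Let the possibly data-dependent tuning parameters satisfy*

$$\max_j\,(h^2\lambda_{1j}+h\lambda_{2j})=o_p(\sqrt n).$$

*Then any minimiser of (5) equals the unpenalised fit at all but $o_p(n)$ of the sites in $D$. With probability tending to one, $\hat{\mathbf b}(j)\ne0$ for every $j$.*

**Remark 2.** Take $h\propto n^{-1/5}$, with penalty zero on the groups that should be kept and penalty $\sqrt n$ on the others. These choices meet the tuning conditions printed in Theorem 1 of Wang et al. (2018). By Theorem 4, the exact minimiser nevertheless classifies every coefficient as varying. Those conditions therefore need a different normalisation. This remark does not concern the additional thresholding step in their algorithm.

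## 5. Conclusions and discussions

Under (C1)–(C4), a GWQR map is a mosaic of order $n$ small polygons. A fixed share of its sampling variation lies on their boundaries, where the slope penalty does not measure it.

Our results concern interior regions, random sites and the Epanechnikov kernel. Lattice designs and the Gaussian kernel are not covered, and Theorem 3 is a statement about expectations. It remains open to describe the GWQlasso map for finite penalties above the range of Theorem 4.

## Appendix A. Proofs

### A.1. Preliminary lemmas

Centres range over a fixed compact neighbourhood of $D$. Constants $c,C$ are uniform in the centre, and $n$ is large. Put $\theta_0=(\beta(t),h\partial_1\beta_{\mathcal A}(t),h\partial_2\beta_{\mathcal A}(t))$ and write $\theta=\theta_0+\vartheta/\sqrt T$. For $\|v_i\|\le5$,

$$Y_i-z_i^T\theta=\epsilon_i+\tfrac12h^2X_i^T\nabla^2\beta(t)[v_i,v_i]+o(h^2)-z_i^T\vartheta/\sqrt T,\tag{A.1}$$

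and $\sqrt T h^2\to\kappa$.

Choose $\delta_n\to0$ with $T\delta_n^2/\log n\to\infty$, so that $h^2=o(\delta_n)$. Let $\Omega_n$ be the event that, at every centre, all minimisers of $L_0$ satisfy $\|\theta-\theta_0\|<\delta_n$. On this event the minimisers of $L_y$, for $\|y\|\le4$ and centres near $D$, have $\vartheta$ in a set $\Theta_n=\{\|\vartheta\|\le C\delta_n\sqrt T\}$.

**Lemma 1.** *$P(\Omega_n^c)=O(n^{-a})$ for every $a$. At each fixed focal point, the fit is almost surely unique on $\Omega_n$.*

*Proof.* Let $\|u\|=\delta_n$. By (A.1), the difference $L_0(\theta_0+u)-L_0(\theta_0)$ has mean at least $cT\delta_n^2$. Its summands are bounded by $C\delta_n1\{\|v_i\|<1\}$. By Bernstein's inequality, it falls below half its mean with probability at most $e^{-cT\delta_n^2}$. It is Lipschitz in $(t,u)$ with a constant polynomial in $n$. A net of polynomial size and convexity give the first claim.

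On $\Omega_n$, the vectors $z_i$ of positive weight span $\mathbb R^q$. The set of minimisers is a bounded face of the arrangement of their hyperplanes $\{z_i^T\theta=Y_i\}$. If it is not a point, it has an edge. This edge interpolates a set $B'$ of $q-1$ observations with cross product $\zeta\ne0$, and

$$\sum_{i\notin B'}K(v_i-y)\,\psi_i\,\zeta^Tz_i=0\quad\text{for some }\psi_i\in\{\tau,\tau-1\}.\tag{A.2}$$

Some term in the sum is nonzero, because the $z_i$ span. Fix $B'$, the values $\psi_i$, all covariates, and all sites except that of this term. The term is then a nonconstant polynomial in $v_i$ on a disc, so (A.2) has probability zero. There are finitely many choices to consider. ∎

The sums over bases below are bounded by powers of $n$. Lemma 1 therefore lets us insert or remove the indicator of $\Omega_n$.

We now take a deterministic $\vartheta\in\Theta_n$, and let $G$ be the sum in (2) at this parameter, over $n-O(1)$ i.i.d. observations. Its derivative $\nabla G(y)$ has columns $\sum_ik_l(v_i-y)z_i\psi_i$. Put $\Gamma_n=\nabla G(0)/\sqrt T$. Let $\mathcal K$ count the observations with $|\|v_i\|-1|\le1/T$. Define

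$$W=1+\mathcal K+T^{-1/2}\sup_{\|y\|\le4}\big(\|G(y)-EG(y)\|+\|\nabla G(y)-E\nabla G(y)\|\big),$$

$$\Delta_R=T^{-1/2}\sup_{\|y\|\le R/\sqrt T}\|\nabla G(y)-\nabla G(0)\|.$$

For $\|y\|\le4$, (A.1) and (C2) give

$$-\vartheta^TEG(y)\ge\sqrt T(c\|\vartheta\|^2-C\|\vartheta\|),\qquad \|E\nabla G(y)\|\le C\sqrt T(1+\|\vartheta\|).$$

Consequently,

$$\min_{\|y\|\le4}\|G(y)\|\le C\quad\Longrightarrow\quad 1+\|\vartheta\|+T^{-1/2}\sup_{\|y\|\le4}\|\nabla G(y)\|\le C'W.\tag{A.3}$$

Let $p_0$ be the density of $\xi_0$, and put $\mathsf Q_\vartheta=p_0(H\vartheta)\,P(\Gamma\in\cdot\mid\xi_0=H\vartheta)$. Then $\int\mathsf Q_\vartheta\,d\vartheta$ is the law of $\Gamma$ divided by $\det H$.

We use one algebraic fact. Suppose that $\ell$ is affine, that $P$ is a quadratic polynomial with $P(0)=0$, and that $K\ell+P=0$ on the unit disc. Comparing constant and cubic terms gives $\ell=P=0$. Hence, given $\xi_0$, the vector $\Gamma e$ has a density for each unit vector $e$. So does the $2\times2$ submatrix of $\Gamma$ formed by the level row and first slope row of any $j\in\mathcal A$. In particular, $\Gamma$ has rank two $\mathsf Q_\vartheta$-almost everywhere.

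**Lemma 2.** *(a) For every $k$ and every cube $A$ of side $r\in[T^{-1/2},1]$,*

$$E[W^k;\,G(0)\in A]\le C_kr^qT^{-q/2}.$$

*For fixed $\vartheta$ and $R$, we have $E[\Delta_R;\,G(0)\in A]=o(r^qT^{-q/2})$ uniformly in $A$.*

*(b) Fix $t$ and $\vartheta$. Let $\Lambda_n$ be the identity, or the dilation by $\sqrt T$ in one fixed direction. If $\Phi(g,\Gamma)$ is bounded, almost everywhere continuous, and has bounded support in $g$, then*

$$T^{q/2}\det\Lambda_n\;E\,\Phi(\Lambda_nG(0),\Gamma_n)\to\iint\Phi\,dg\,d\mathsf Q_\vartheta .$$

*(c) For $m\ge1$ and $0<\|y\|\le3$,*

$$P(\|G(0)\|\le m,\ \|G(y)\|\le m)\le C_mT^{-q}\|y\|^{-q}.$$

*Proof.* We first show that

$$\big|E\exp\{iu^TG(0)+i\langle u',\Gamma_n\rangle\}\big|\le C_{u'}\exp\{-cT\min(\|u\|^2,1)\}.\tag{A.4}$$

The phase $\alpha$ contributed by one observation is zero with probability at least $1/2$. Its characteristic function $\varphi$ therefore satisfies $1-|\varphi|^2\ge\frac12E(1-\cos\alpha)$. The inequality $1-\cos(a+b)\ge\frac12(1-\cos a)-(1-\cos b)$ removes the term in $u'$, at the cost of the factor $C_{u'}$. The conditional probability that $\psi_i=\tau$ is bounded below. It thus suffices to prove

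$$\iint\{1-\cos(\tau K(v)u^Tz)\}\,dv\,d\mu\ge c\min(\|u\|^2,1).$$

By (C1), the affine function $v\mapsto u^Tz(v,x)$ has norm at least $c\|u\|$ on a set of $x$ of $\mu$-measure at least $c$. For affine $\ell$, we have $\int(1-\cos K\ell)\,dv\ge c\min(\|\ell\|^2,1)$. This follows from Taylor's formula for small $\ell$ and from compactness for moderate $\ell$. For large $\ell$ it follows from van der Corput's lemma: the integral of $e^{iP}$ over the disc tends to zero as the nonconstant part of a cubic $P$ grows (Stein, 1993, Chapter VIII). This proves (A.4), and the proof applies equally to half of the sample.

(a) The inequality of Esseen (1966) bounds the probability that a vector in $\mathbb R^d$ lies in a cube of side $r$ by $Cr^d\int_{\|u\|\le c/r}|\varphi(u)|\,du$. Here $\varphi$ is its characteristic function and $c>0$ is any fixed number. By (A.4), each half-sample sum lies in any such cube with probability at most $Cr^qT^{-q/2}$.

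For a VC-subgraph class with envelope $F$, van der Vaart and Wellner (1996, Theorem 2.14.1) give

$$E\sup_\phi\Big|\sum_i(\phi_i-E\phi_i)\Big|^k\le C_kE\Big(\sum_iF_i^2\Big)^{k/2}.$$

Our classes are indexed by $y$ and are built from polynomials and discs, so they have bounded VC index. The envelope $C1\{\|v\|\le5\}$, together with $E\mathcal K=O(1)$, shows that $W$ has bounded moments. For $\Delta_R$, use the envelope

$$C\,1\{|\|v\|-1|\le R/\sqrt T\}+CRT^{-1/2}1\{\|v\|\le2\}.$$

The centred part has expectation $O(T^{-1/4})$, and the mean part is $O(T^{-1/2})$ by (A.1).

Now split the sample into halves. We have $W\le W^{(1)}+W^{(2)}$, and likewise for $\Delta_R$. For the term belonging to one half, condition on that half and apply the cube bound to the other. This proves (a).

(b) We follow Stone (1965) and Breiman (1968, Chapter 10). Let $\phi_0>0$ be continuous and integrable, with compactly supported Fourier transform. Put $\phi(g)=\phi_0(g)e^{i\omega^Tg}$. For the test function $\phi(g)e^{i\langle u',\Gamma\rangle}$, Fourier inversion turns the left side of (b) into

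$$(2\pi)^{-q}\int\hat\phi(\Lambda_n^{-1}u/\sqrt T)\;E\exp\{iu^TG(0)/\sqrt T+i\langle u',\Gamma_n\rangle\}\,du .$$

The integrand vanishes for $\|u\|>CT$. By (A.1) and the central limit theorem, $(G(0)/\sqrt T,\Gamma_n)$ converges in law to $(\xi_l-H_l\vartheta)_{l=0,1,2}$. The bound (A.4) justifies passage to the limit, which equals $\int\phi\,dg\int e^{i\langle u',\Gamma\rangle}d\mathsf Q_\vartheta$. Lévy's continuity theorem gives weak convergence of the measures weighted by $\phi_0$, and (b) follows.

(c) The $2q$ coordinates of $K(v)z$ and $\|y\|^{-1}\{K(v-y)-K(v)\}z$ are uniformly bounded. They are linearly independent for $y\ne0$, because the two discs differ. Their $L^2$ limits as $y\to0$ along any direction are independent by the algebraic fact above. By compactness, their Gram matrix is uniformly positive definite.

The proof of (A.4) for small frequencies now applies to $(G(0),\{G(y)-G(0)\}/\|y\|)$. By Esseen's inequality, this vector lies in a given unit cube with probability at most $CT^{-q}$. The event in (c) is covered by $C_m\|y\|^{-q}$ such cubes. ∎

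For a set $B'$ of $q-1$ observations with $\zeta\ne0$, parametrise the line of parameters that interpolate them as $\theta^*+\sigma\zeta$, $\sigma\in\mathbb R$.

**Lemma 3.** *Let $F\ge0$ vanish unless the selected observations have $\|v_k\|\le2$. Then*

$$E\sum_BF=\frac{T^{q/2}}{q!}\iint c_n|\det Z|\,E_\vartheta F\,d\vartheta\,d\nu^q,\tag{A.5}$$

$$E\sum_{B'}\int F\,d\sigma=\frac{T^{q/2-1}}{(q-1)!}\iint_{\zeta\ne0} c_n\,E_\vartheta F\,d\vartheta\,d\nu^{q-1}.\tag{A.6}$$

*Here $E_\vartheta$ integrates over the remaining observations, with the selected responses set to $z_k^T\theta$. The factors $c_n$ are uniformly bounded and tend to one pointwise.*

*Proof.* Use exchangeability and condition on the selected observations. Replace their responses, together with $\sigma$ in the second formula, by $\theta$. The Jacobians are $|\det Z|$ and $1$. Each selected site contributes a factor $h^2$, and $d\theta=T^{-q/2}d\vartheta$. The claims about $c_n$ follow from (C1), (C2) and (A.1). ∎

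### A.2. Proof of Theorem 1

Fix $\vartheta$ and basis points with $\|v_k\|<1$ and $\det Z\ne0$. Write $\Pi=\Pi(0)$, and work under the finite measure $T^{q/2}P(\,\cdot\,;G(0)\in\Pi)$.

By Lemma 2(b), $(G(0),\Gamma_n)$ converges to $(g,\Gamma)$ with distribution $1_\Pi\,dg\,d\mathsf Q_\vartheta$. The displacement $y=w/\sqrt T$ corresponds to the focal point $t+w/\sqrt n$. Uniformly for $\|w\|\le R$,

$$\|G(w/\sqrt T)-G(0)-\Gamma_nw\|\le R\Delta_R,\qquad \Pi(w/\sqrt T)\to\Pi .$$

By Lemma 2(a), $\Delta_R\to0$ in measure. The magnified tile is therefore sandwiched, within $\|w\|\le R$, between slightly smaller and slightly larger versions of the polygon $\{w:g+\Gamma w\in\Pi\}$. Almost everywhere, this polygon is bounded and has nonempty interior.

We next exclude distant pieces of the tile. Every point of the tile has $\|y\|<2$. Suppose that $W\le m$ and that the tile contains a point with $\|y\|>R/\sqrt T$. By (A.3), $\|G(a/\sqrt T)\|\le Cm$ for some $a\in\mathbb Z^2$ with $R-1\le\|a\|\le3\sqrt T$. By Lemma 2(c), this event has mass at most

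$$C_m\sum_{\|a\|\ge R-1}\|a\|^{-q}=O(R^{2-q}).$$

The event $W>m$ has mass $O(1/m)$ by Lemma 2(a). Since $q\ge3$, we may let $R\to\infty$ and then $m\to\infty$. Thus the whole magnified tile and its area converge.

Apply (A.5) and Fatou's lemma to a bounded continuous function $\Phi\ge0$ of the magnified tile, its area and $\vartheta$. Since $|\Pi|=|\det Z|\prod_kK(v_k)$, the limiting law of the basis is (3). The vector $U=M^{-1}g+\tau\mathbf 1$ is uniform on the unit cube. We obtain

$$\liminf E\Phi\ge E\Phi(\mathcal C_t,|\mathcal C_t|,H^{-1}\xi_0).$$

The same inequality for $\sup\Phi-\Phi$ gives convergence. ∎

### A.3. Proof of Theorem 2

For a bounded convex set $A$ with nonempty interior, slicing parallel to the range of $\Gamma$ gives

$$V_\Gamma(A):=\int_A\frac{dg}{|\{w:g+\Gamma w\in A\}|}=\sqrt{\det\Gamma^T\Gamma}\ \operatorname{vol}_{q-2}(\operatorname{pr}A).\tag{A.7}$$

Here pr is the projection onto the orthogonal complement of that range. The projection of $\Pi$ is a zonotope. Its volume is the sum of the absolute determinants of all $(q-2)$-subsets of its generators (Shephard, 1974). Hence

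$$V_\Gamma(\Pi)=|\det M|\sum_{k<l}|\det(\gamma_k,\gamma_l)|,\qquad E(1/|\mathcal C_t|)=\mathcal I(t).$$

This quantity is positive. It is bounded in $t$, because $V_\Gamma(\Pi)\le C\|\Gamma\|^2$.

*Lower bound.* Put $F_n(t)=\min\{m,1/(n|C(t)|)\}$, and set it to zero if the fit at $t$ is not unique. On $\Omega_n$ we have $N_n/n\ge\int_DF_n\,dt$. Theorem 1 gives $EF_n(t)\to E\min(m,1/|\mathcal C_t|)$.

The variable $F_n(t)$ depends only on observations within distance $3h$ of $t$. On the union of two such discs, the sample is within $O(h^2)$ of a Poisson process in total variation. So $\operatorname{Cov}(F_n(t),F_n(t'))\to0$ for $t\ne t'$, and the variance of $\int_DF_n$ tends to zero. Letting $m\to\infty$ shows that $(\int_D\mathcal I-N_n/n)_+\to0$ in $L^1$.

*Upper bound.* Very small tiles are handled by enlarging them. For $0<\eta<1$, let $\Pi^\eta$ be the open $\eta$-neighbourhood of $\Pi(0)$. Let $C_B^\eta$ be the set of centres $t\in D$ for which $G(0)\in\Pi^\eta$ and all basis points satisfy $\|v_k\|<1+\eta$. Moving the centre by $hy$ multiplies all $z_i$ by a common matrix $I+O(\|y\|)$.

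Suppose that $C_B\ne\emptyset$ and $t\in C_B^\eta$. Then $C_B$ has a point within $3h$ of $t$, so $\vartheta\in\Theta_n$ on $\Omega_n$. By (A.3), $C_B^\eta$ contains the part of $D$ within distance $c\eta/(\sqrt nW)$ of that point. Thus $1/(n|C_B^\eta|)\le CW^2/\eta^2$. Moreover,

$$\frac{N_n}n\le\int_D\sum_{B:\,C_B\ne\emptyset}\frac{1\{t\in C_B^\eta\}}{n|C_B^\eta|}\,dt .$$

Take expectations using (A.5). On the relevant event, $1+\|\vartheta\|\le CW$. Lemma 2(a) therefore gives uniform integrability and a dominating function $C_{k,\eta}(1+\|\vartheta\|)^{-k}$ for every $k$.

At an interior centre, the linearisation in A.2 shows that the magnified set $C_B^\eta$ asymptotically contains every compact subset of $\{w:g+\Gamma w\in\Pi^\eta\}$. Hence

$$\limsup\frac{EN_n}n\le\int_D\frac1{q!\det H}\int_{\max_k\|v_k\|<1+\eta}|\det Z|\;EV_\Gamma(\Pi^\eta)\,d\nu^q\,dt .$$

By (A.7) and dominated convergence, the right side tends to $\int_D\mathcal I$ as $\eta\downarrow0$. Together with the lower bound, this proves convergence in $L^1$. ∎

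### A.4. Proof of Theorem 3

The quantity $\sqrt nh^2\|\hat b_j-\nabla\beta_j\|$ is the length of the two slope coordinates of the fitted $\vartheta$. By A.2, the fitted $\vartheta$ converges in law to $H^{-1}\xi_0$. Its second moment on $\Omega_n$ is uniformly bounded, by (A.3), (A.5) and Lemma 2(a). This proves the first limit.

For the second limit, fix a unit vector $e$. Let $J_n(t,e)$ be the sum of the absolute jumps of $\hat\beta_j$ along $\{t+hye:0<y\le1/T\}$, and set it to zero off $\Omega_n$. In this proof $y$ is a scalar, and $G(y)$ stands for $G(ye)$.

*Step 1: jumps as crossings.* Let $\theta$ be a generic point of the line that interpolates $B'$. Define $G$ and $\Pi'$ as in (2), using $B'$ and $\theta$. Then $\Pi'(y)\subset\zeta^\perp$, and the subdifferential at $\theta$ is $\Pi'(y)-G(y)$. Put $\chi(y)=\zeta^TG(y)$.

Consider only values of $y$ at which all weights in $B'$ are positive. Let $\mathcal N^+$ count the isolated zeros of $\chi$ in $(0,1/T]$ at which $G(y)\in\Pi'(y)$. Let $\mathcal N^-$ count the sign changes in $(0,1/T)$ at which $G(y)$ is in the relative interior of $\Pi'(y)$. We claim that, almost surely on $\Omega_n$,

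$$\sum_{B'}\int\Big(|\zeta_j|-\frac{C\|\zeta\|}T\Big)\mathcal N^-d\sigma\ \le\ J_n\ \le\ \sum_{B'}\int\Big(|\zeta_j|+\frac{C\|\zeta\|}T\Big)\mathcal N^+d\sigma,\tag{A.8}$$

where the integrals are restricted to $\vartheta\in\Theta_n$. The terms $C\|\zeta\|/T$ arise because the level at the focal point is a linear form in $\theta$ within $O(1/T)$ of the $j$th coordinate.

For the upper bound, note that both one-sided limits of the fit at a jump belong to the polytope of minimisers there. The jump is at most the sum of the changes in level along the edges of that polytope. Each edge lies on the line of some $B'$ with positive weights, and $G\in\Pi'$ at its generic points. The argument for (A.2), applied at rational $y$, shows that $\chi$ vanishes on no interval. Since $\chi$ is piecewise quadratic, its zeros are isolated.

For the lower bound, let $y^*$ be counted by $\mathcal N^-$. The relative interior condition forces every minimiser at $y^*$ onto the line of $B'$. For $y$ near $y^*$, the vector $-\chi(y)\zeta/\|\zeta\|^2$ is a subgradient at $\theta$. Every minimiser $\theta'$ at $y$ therefore satisfies $\chi(y)\zeta^T(\theta'-\theta)\ge0$. The two one-sided limits of the fit thus lie on this line, on opposite sides of $\theta$, and the jump sweeps across $\theta$. Distinct sets $B'$ almost surely give distinct lines, so no jump is counted twice. This proves (A.8).

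*Step 2: domination.* The quadratic $\chi$ has at most $1+2\mathcal K$ pieces on the interval, so $\mathcal N^+\le4W$. Suppose that $\mathcal N^+>0$. By (A.3), $1+\|\vartheta\|\le CW$, and $G(0)$ lies within $CW/\sqrt T$ of a bounded subset of $\zeta^\perp$. On $\{m\le W<m+1\}$, this region is covered by $Cm^qT^{(q-1)/2}$ cubes of side $T^{-1/2}$. Apply Lemma 2(a) with a high power of $W$ and sum over $m$. For every $k$ we obtain

$$T^{(q+1)/2}E[W^k;\mathcal N^+>0]\le C_k(1+\|\vartheta\|)^{-k}.\tag{A.9}$$

*Step 3: the limit.* Fix $\vartheta$ and the points of $B'$, with $\|v_k\|<1$. Put $\hat\zeta=\zeta/\|\zeta\|$. Let $\Lambda_n$ dilate the direction $\hat\zeta$, and put $g=\Lambda_nG(0)$.

On $0\le u\le1$, the function $\sqrt T\hat\zeta^TG(u/T)$ and its derivative differ by at most $\Delta_1$ from $\hat\zeta^Tg+u\,\hat\zeta^T\Gamma_ne$ and its derivative. The component of $G$ in $\zeta^\perp$ moves by $O(W/\sqrt T)$. Also, $\hat\zeta^T\Gamma e\ne0$ almost everywhere.

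By Lemma 2(a), both $\mathcal N^+$ and $\mathcal N^-$ therefore agree asymptotically with the indicator of the following event: the projection of $g$ on $\zeta^\perp$ lies in $\Pi'(0)$, and $\hat\zeta^Tg$ lies between $0$ and $-\hat\zeta^T\Gamma_ne$. The $(q-1)$-dimensional volume of $\Pi'(0)$ is $\|\zeta\|\prod_kK(v_k)$. Lemma 2(b), with uniform integrability from (A.9), gives

$$T^{(q+1)/2}E\mathcal N^\pm\to\prod_{k<q}K(v_k)\int|\zeta^T\Gamma e|\,d\mathsf Q_\vartheta .$$

Combine this with (A.6), (A.8) and (A.9). Then $T^{3/2}EJ_n(t,e)$ is uniformly bounded and converges to (4) with $|\zeta^T\Gamma e|$ in place of $\|\Gamma^T\zeta\|$.

Finally, Crofton's formula gives

$$EV_j^{\rm jump}=\frac14\int_{\|e\|=1}\int_D\frac Th\,EJ_n(t,e)\,dt\,de,$$

up to a boundary layer of width $h/T$, which is negligible by the uniform bound. We have $\sqrt nh^2\,T/h=T^{3/2}$ and $\frac14\int|a^Te|\,de=\|a\|$. The second limit follows. ∎

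### A.5. Proofs of the corollaries

Number the blocks of $z$ by $0,1,2$. For the full fit, integration over the disc gives

$$H=\operatorname{diag}(\pi/2,\pi/12,\pi/12)\otimes\Sigma_1 .$$

The only nonzero blocks of $H_l$, $l=1,2$, are $(0,l)$ and $(l,0)$, and both equal $\frac\pi2\Sigma_1$. The three blocks of the first column of $\Gamma$ therefore have the kernels

$$(6\|v\|^2-4)v_1,\qquad 2v_1^2+\|v\|^2-1,\qquad 2v_1v_2 .$$

These are orthogonal on the disc, with squared norms $\pi/2$, $\pi/2$ and $\pi/6$. The second column is obtained by symmetry.

In the setting of Corollary 1, put $\varsigma^2=\tau(1-\tau)/f_\epsilon(0\mid t)$ and $\tilde\Gamma=H^{-1/2}\Gamma$. By rotation invariance, for every unit vector $e$,

$$\varsigma^2I\le\operatorname{Cov}(\tilde\Gamma e)\le6\varsigma^2I .\tag{A.10}$$

The covariances of the two columns of $\tilde\Gamma$ sum to $\varsigma^2\operatorname{diag}(2,8,8)\otimes I_p$.

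*Proof of Corollary 1.* Take $\mu$ to be the law of $X$. The measure $\nu$ is then a multiple of $dv\,d\mu$, and neither (3) nor $H_lH^{-1}$ depends on the multiple. The matrix $\Gamma$ equals $\sqrt{\tau(1-\tau)f(t)}$ times a matrix whose law depends only on $\mu$. This gives the form of the limit.

To bound $c_X$, set these scalar factors to one and change coordinates so that $H=I$. Let $V$ be the volume spanned by $z_3,\dots,z_q$, and let $P$ project onto their two-dimensional orthogonal complement. Then

$$c_X=\binom q2\frac1{q!}\int_{\max_k\|v_k\|<1}V^2\,|\det(Pz_1,Pz_2)|\;E|\det P\tilde\Gamma|\prod_{k\ge3}K(v_k)\,d\nu^q .$$

We have $E|\det P\tilde\Gamma|\le\frac12E\|P\tilde\Gamma\|_F^2\le8$. Since $\int_{\|v\|<1}zz^Td\nu\le3I$, Cauchy–Schwarz bounds the integral of $|\det(Pz_1,Pz_2)|$ by $3\sqrt2\pi$. Cauchy–Binet gives $\int V^2\prod K\,d\nu^{q-2}=(q-2)!\binom q2$. Hence $c_X\le12\sqrt2\pi\binom q2<54\binom q2$. ∎

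*Proof of Corollary 2.* Cauchy–Binet gives

$$\int\zeta\zeta^T\prod_kK(v_k)\,d\nu^{q-1}=(q-1)!\,(\det H)H^{-1}.$$

Let $\mathbf e_j$ be the $j$th coordinate vector. The triangle inequality in (4) yields $\mathcal J_j\ge E\|\Gamma^TH^{-1}\mathbf e_j\|$.

By parity in $v$, the vector $\Gamma^TH^{-1}\mathbf e_j$ has independent centred coordinates for every $\kappa$. So does the slope pair that defines $\mathcal S_j$. Recall that a standard planar Gaussian vector has mean length $\sqrt{\pi/2}$.

For the full fit, the respective variances are $(2/\pi)^2(\pi/2)\sigma_j^2=2\sigma_j^2/\pi$ and $(12/\pi)^2(\pi/24)\sigma_j^2=6\sigma_j^2/\pi$. This proves (a).

For $j\notin\mathcal A$, we have $\mathbf e_j^TH^{-1}H_l=0$ for $l=1,2$. Only the kernel $2v_l$ remains, and the variance is $4\sigma_j^2/\pi$. This proves (b).

In (c), $H$ is diagonal. Let $\tilde\zeta$ be the cross product of the vectors $H^{-1/2}z_k$. Put $\omega=\tilde\zeta/\|\tilde\zeta\|$, under the probability law $\|\tilde\zeta\|^2\prod_kK(v_k)\,d\nu^{q-1}/q!$ and independently of $\Gamma$. Then $E\omega\omega^T=I/q$ and

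$$\mathcal J_j=qH_{jj}^{-1/2}\,E\big(|\omega_j|\,\|\tilde\Gamma^T\omega\|\big).$$

By (A.10), $\mathcal J_j/\sigma_j$ lies between $qE|\omega_j|$ and $\sqrt6\,qE|\omega_j|$. The upper bound follows from $E|\omega_j|\le q^{-1/2}$.

For the lower bound, the law of $\omega'=(\omega_2,\dots,\omega_p)$ is rotation invariant up to sign, and $\|\omega'\|\le1$. A coordinate of a uniform unit vector in $\mathbb R^{p-1}$ has absolute mean at least $\sqrt{2/(\pi(p-1))}$. Therefore

$$qE|\omega_j|\ge q\sqrt{\frac2{\pi(p-1)}}\;E\|\omega'\|^2=\sqrt{\frac{2(p-1)}\pi}.\qquad∎$$

### A.6. Proof of Theorem 4

Multiply (5) by $h^2$. By the subgradient condition, each penalised fit $\theta_i$ minimises $L^{(i)}(\theta)+d_i^T\theta$, for vectors $d_i$ with

$$\sum_i\|d_i\|^2\le\sum_j(h^4\lambda_{1j}^2+h^2\lambda_{2j}^2)=o_p(n).$$

Let $r_i$ be the distance from $G(0)$ to the complement of $\Pi(0)$ for an optimal basis at $S_i$. Set $r_i=0$ if there is no such basis. The subdifferential at the unpenalised fit contains the ball of radius $r_i$. The two fits therefore coincide when $\|d_i\|<r_i$. For any $\varepsilon>0$, the number of changed sites in $D$ is at most

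$$\#\{i:S_i\in D,\ r_i\le\varepsilon\}+\varepsilon^{-2}\sum_i\|d_i\|^2 .$$

It remains to show that $\lim_{\varepsilon\downarrow0}\limsup_nP(S_n\in D,\ r_n\le\varepsilon)=0$.

Condition on $S_n=t$, on $X_n$ and on $\epsilon_n\ne0$. Apply (A.5) to bases chosen among the other observations. For fixed $\vartheta$ and large $n$, observation $n$ adds the constant vector $z(0,X_n)\psi(\epsilon_n)$ to $G(0)$. The limit in Lemma 2(b) is invariant under this translation. At most one basis can be optimal with a positive margin. Fatou's lemma therefore gives

$$\liminf_nP(r_n>\varepsilon\mid S_n=t,X_n,\epsilon_n)\ge P\{\operatorname{dist}(MU,\ \partial(M[0,1]^q))>\varepsilon\}.$$

The right side tends to one as $\varepsilon\downarrow0$. Integrating over the conditioning variables proves the first claim.

With probability tending to one, some site in $D$ thus keeps an unpenalised fit of the form $\theta_B$. Given the design, each $\theta_B$ has a density, so almost surely none of its coordinates is zero. Hence $\hat{\mathbf b}(j)\ne0$ for every $j$. ∎
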